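# TWO FREQUENCIES SUFFICE: SHARP RECOVERY OF A GAUSSIAN PATH LAW FROM A FINITE GRID

Claude

*Autonomous unpublished manuscript*

## Abstract

The recovery theorem for T-SIGReg says that a window of latents has the prescribed Gaussian law if a sliced characteristic-function criterion is zero (Anonymous, 2026). It needs a continuum of frequencies, every direction, and a loss of exactly zero. Training provides none of these. We prove a recovery theorem for a grid of $K\ge2$ frequencies, at any loss $\mathcal L$ and with no assumption on the law. In dimension $n$, every bounded test of a random sketch has mean squared error at most $C(\mathcal L+n^{-2\lfloor K/2\rfloor})$, with $C$ independent of $n$. Both terms are optimal, and one frequency does not suffice. At zero loss every direction is asymptotically Gaussian, so two frequencies at arbitrarily long horizons determine the path law exactly. For separable sketches we bound the error along all temporal profiles, sampled or not, in terms of the least degree of a polynomial vanishing on the design.

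## 1 Introduction

SIGReg compares one-dimensional sketches of a latent with the normal law through their characteristic functions (Balestriero & LeCun, 2025). Anonymous (2026) applies it to windows of a trajectory. Theorem 1 of that paper shows that the resulting criterion vanishes only at the target $\mathcal N(0,R\otimes I_d)$.

The paper names two gaps between this theorem and the loss it trains: the frequencies form a finite grid, and the directions do not cover the sphere. The theorem also gives no information at a small positive loss.

The first gap cannot be closed exactly, since a finite grid has non-Gaussian zeros. We show that high dimension closes it approximately, and we determine the rate. There are three results.

- **The grid.** The grid criterion is equivalent to the supremum over all bounded tests, up to an additive $n^{-2\lfloor K/2\rfloor}$ that cannot be reduced (§3.2).
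- **The directions.** At zero loss, the worst direction is within $(\log n)^{-1/2+o(1)}$ of Gaussian, and the exponent is sharp. Exact recovery of a process from two frequencies follows (§3.3).
- **The designs.** A finite separable design that omits the marginal directions does not force Gaussian marginals, which answers a question left open by Anonymous (2026). If it determines the temporal covariance, it forces them up to a negative power of $d$ (§4).

## 2 Related work

The closest results are Theorems 1 and 2 and Proposition 5 of Anonymous (2026). The two theorems concern exact zeros of the continuum criterion. The proposition bounds a covariance error to second order, with a factor of order $d^2$. Zimmermann et al. (2025) identify the continuum criterion with a kernel discrepancy and note that quadrature biases it. Xu (2026) evaluates the grid criterion rigorously on particular families of laws. Our bound holds over all laws.

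Quantitative Cramér–Wold theorems take the projected laws as given and reconstruct the joint law. On a ball in $\mathbb R^n$ the Wasserstein modulus has exponent $2/(n+2)$ (Bobkov & Götze, 2024), and it is at best logarithmic if a cap of directions is missing (Cholaquidis, 2026). We treat the preceding step, from $K$ numbers per direction to the projected laws. Polynomials vanishing on the directions are the known obstruction to identification (Cuesta-Albertos et al., 2007). Theorem 3(ii) uses the standard device of applying such a polynomial as a differential operator, and adds the dependence on $d$.

Our mechanism has two classical sources. Schoenberg (1938) showed that radial characteristic functions valid in every dimension are Gaussian scale mixtures. Sudakov (1978) and Diaconis & Freedman (1984) showed that concentrated norms and nearly orthogonal samples make typical projections Gaussian. Bobkov et al. (2020) reach the rate $1/n$, up to a logarithm, under a second-order correlation condition; see also Klartag (2026). Those results assume geometric conditions, whereas we derive them from the loss, to an order that grows with $K$. The extremal function in Lemma 2 follows the Chebyshev–Markov method (Karlin & Studden, 1966).

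## 3 The path law from a finite grid

### 3.1 Setup and the criterion

A window $Z=(z_0,\dots,z_h)$ has law $P$ on $\mathbb R^n$, where $n=(h+1)d$. The target is $\gamma=\mathcal N(0,\Sigma)$, where $\Sigma=R\otimes I_d$ and $R$ is positive definite with unit diagonal. Write
$$\sigma=P-\gamma,\qquad \hat\sigma(\xi)=\int e^{i\xi^\top x}\,d\sigma(x),\qquad \tau=\tau(a)=\sqrt{a^\top\Sigma a}.$$

A *grid* consists of frequencies $0<\omega_1<\dots<\omega_K$ and weights $w_k>0$. Throughout,
$$m=\lfloor K/2\rfloor .$$
The frequency zero contributes nothing, so the 17 knots of Anonymous (2026) give $K=16$. For a design $\nu$ on $\mathbb S^{n-1}$, the population criterion is
$$\mathcal L_\nu(P)=\sum_{k=1}^K w_k\,\mathbb E_{a\sim\nu}\Big|\mathbb E\,e^{i\omega_k a^\top Z/\tau}-e^{-\omega_k^2/2}\Big|^2 .$$
We write $\mathcal L$ when $\nu$ is uniform. Recovery is measured by
$$\Delta(P)^2=\sup_{|g|\le1}\ \mathbb E_{a}\Big|\int g(a^\top x)\,d\sigma(x)\Big|^2,$$
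with $a$ uniform and the supremum over measurable $g:\mathbb R\to\mathbb C$. By continuity and Cramér–Wold, $\Delta(P)=0$ exactly when $P=\gamma$. We denote a standard normal variable by $N$ and the Kolmogorov distance by $d_{\rm Kol}$.

### 3.2 The grid controls every bounded test

> **Theorem 1** (a finite grid recovers the path law at the optimal rate).
>
> *(i) Let $K\ge2$. There is a constant $C$, depending only on the grid and on an upper bound for $\|R\|_{\rm op}$, such that every probability law $P$ on $\mathbb R^n$ satisfies*
> $$\Delta(P)^2\le C\big(\mathcal L(P)+n^{-2m}\big),\qquad \mathcal L(P)\le C\big(\Delta(P)^2+n^{-2m}\big).$$
>
> *(ii) Let $K\ge1$. There is $c>0$, depending only on the grid, such that for all large $n$ some law has $\mathcal L_\nu(P)=0$ for every design $\nu$, and*
> $$\Delta(P)\ge P(\{0\})\ge c\,n^{-m}.$$

The largest error at zero loss therefore has order exactly $n^{-\lfloor K/2\rfloor}$. With one frequency, a constant fraction of the windows can collapse to a point at no cost. Each pair of frequencies gains one power of the dimension.

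The proof has three steps (Appendices A.1–A.4). First, a combination of the tested functions penalises any deviation of $|Z|^2/n$ from one, which confines $P$ to a thin shell. Second, on that shell the grid reproduces each low-degree spherical harmonic component of any bounded test. Third, the low degrees force independent samples to be nearly orthogonal, which bounds all higher degrees together.

**Corollary 1** (the continuum criterion comes with the grid). *Let $K\ge2$ and $\eta=\sqrt{\mathcal L(P)}+n^{-m}$. Then*
$$\int_{\mathbb R}\mathbb E_a\big|\hat\sigma(ta/\tau)\big|^2e^{-t^2/2}\,dt\le C\eta^2,\qquad \mathbb E_a\,d_{\rm Kol}(a^\top Z/\tau,N)^2\le C\eta^2\log^2(2+1/\eta).$$

The first quantity is the criterion in the original recovery theorem, with its Gaussian window.

### 3.3 No direction escapes

An average over directions could hide a few bad ones. At zero loss we can bound all of them.

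> **Theorem 2** (the worst direction). *Let $K\ge2$ and let $n$ be large. The constants below, and the threshold on $n$, depend only on the grid.*
>
> *(i) If $\mathcal L(P)=0$, then every $a\in\mathbb S^{n-1}$ satisfies*
> $$\sup_{|t|\le\omega_1}\big|\hat\sigma(ta/\tau)\big|\le Cn^{-m},\qquad d_{\rm Kol}(a^\top Z/\tau,N)\le C\sqrt{\frac{\log\log n}{\log n}}.$$
>
> *(ii) Some law with $\mathcal L(P)=0$ has a direction with $d_{\rm Kol}(a^\top Z/\tau,N)\ge c/\sqrt{\log n}$.*

**Corollary 2** (exact recovery from two frequencies). *Fix $d\ge1$, $K\ge2$, and a stationary profile whose Toeplitz matrices $R$ are all positive definite. A process $(z_t)_{t\ge0}$ has the prescribed Gaussian law if and only if $\mathcal L$ vanishes on $(z_0,\dots,z_h)$ for infinitely many $h$. This fails for $K=1$.*

*Proof.* Necessity is clear. For sufficiency, a nonzero linear functional of finitely many instants is, after scaling, a sketch of every long enough window. Letting $h\to\infty$ in Theorem 2(i) shows that it has its target law, and Cramér–Wold applies.

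For $K=1$, multiply the target process by $\sqrt V$, where $V\ge0$ is independent, non-constant, and satisfies $\mathbb Ee^{-\omega_1^2V/2}=e^{-\omega_1^2/2}$. ∎

## 4 What a separable design recovers

A separable design draws $a=q\otimes v$, with $q\sim\mu$ on $\mathbb S^h$ and an independent uniform $v\in\mathbb S^{d-1}$. Call its grid criterion $\mathcal L_\mu$. For any profile $q$, sampled or not, put
$$Y_q=\frac{\sum_t q_tz_t}{\sqrt{q^\top Rq}}\in\mathbb R^d .$$
Let $\Delta_q$ be the discrepancy $\Delta$ between the law of $Y_q$ and $\mathcal N(0,I_d)$. The choice $q=e_t$ gives the marginal at instant $t$.

**Definition 1** (degree of a design). A *form* is a homogeneous polynomial. The degree $D$ of $\mu$ is the least degree of a nonzero real form vanishing on $\operatorname{supp}\mu$, with $D=\infty$ if there is none.

The condition $D\ge3$ says that the matrices $qq^\top$, $q\in\operatorname{supp}\mu$, span the symmetric matrices. Anonymous (2026) deduces from it that $\operatorname{Cov}(z_t)=I_d$ at zero continuum loss. It also controls the laws of the sketches.

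> **Theorem 3** (the grid and the degree set the rate).
>
> *(i) Let $K\ge2$ and $D\ge3$. There is $C$, depending only on the grid, $R$ and $\mu$, such that for every $d$ and every $P$,*
> $$\sup_{q\in\mathbb S^h}\Delta_q^2\le C\big(\mathcal L_\mu(P)+d^{-2m}\big)^{\min\{1,\,D/(4m)\}}.$$
>
> *(ii) Let $f$ be a nonzero real form of degree $2j\ge4$ vanishing on $\operatorname{supp}\mu$. There is $c>0$ such that, for every $d$, some law with the target mean and covariance has $Y_q\sim\mathcal N(0,I_d)$ for all $q\in\operatorname{supp}\mu$, and*
> $$\Delta_q\ge c\,|f(q)|\,d^{-j/2}\qquad\text{for all }q\in\mathbb S^h.$$

Table 1 combines these bounds with Theorem 1(ii), whose atom at the origin gives $\Delta_q\ge cd^{-m}$. For odd $D$, apply part (ii) to a vanishing form of degree $D$ multiplied by a linear form.

**Table 1:** The largest error compatible with zero loss. The separable rows assume $K\ge2$ and $D\ge3$.

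| criterion | error | order |
|---|---|---|
| full sphere, $K=1$ | $\Delta$ | $1$ |
| full sphere, $K\ge2$ | $\Delta$ | $n^{-m}$ |
| full sphere, $K\ge2$ | $d_{\rm Kol}$, worst direction | $(\log n)^{-1/2+o(1)}$ |
| separable, $D$ even or $D\ge4m$ | $\sup_q\Delta_q$ | $d^{-\min\{m,D/4\}}$ |
| separable, $D$ odd and $D<4m$ | $\sup_q\Delta_q$ | between $d^{-(D+1)/4}$ and $d^{-D/4}$ |

Proposition 5(ii) of Anonymous (2026) asks whether a design that samples no $e_t$ can admit non-Gaussian marginals with the correct covariance. Every finite design avoiding all $\pm e_t$ does. For each atom, choose a linear form vanishing there and at no $e_t$. Let $f$ be the product of their fourth powers, and apply part (ii).

Part (i) limits the size of this failure. That paper's optimal design at $\rho=0.9$ has 177 atoms in general position, with $h=3$. Since $\binom{11}{3}\le177<\binom{12}{3}$, its degree is $D=9$, and its zeros have marginal error $O(d^{-9/4})$. The same paper observes that 16 atoms retain almost all of the temporal sensitivity. Any 16 atoms lie on a quartic, however, so the pruned design has zeros with $\sup_q\Delta_q\ge c/d$.

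## 5 Conclusion and Limitations

In high dimension a finite grid controls every bounded test of a sketch, linearly in the loss. The residual error is set by the number of frequencies and, for separable sketches, by the degree of the design.

The results concern the population criterion. The quantitative bounds are for one-dimensional sketches, and do not assert closeness of joint laws in total variation or Wasserstein distance. We have not estimated how the constants depend on the grid or the design, so we claim no numerical guarantee at a given width. Theorem 2 leaves a factor $\sqrt{\log\log n}$ open, and the last row of Table 1 leaves a factor $d^{1/4}$.

## A Statements and proofs

Constants may change from line to line. All discrepancies are bounded, so in proving upper bounds we may assume that the dimension is large. An unmarked norm $\|\cdot\|$ is the $L^2$ norm in the uniform direction $a$.

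For $x\in\mathbb R^n$ put $s=|x|^2/n$ and $u=x/|x|$, with $u$ a fixed unit vector if $x=0$. For a pair $x,x'$, the letter $\rho$ now denotes the cosine $u^\top u'$. Set
$$\bar\sigma=P+\gamma,\qquad \mathcal I=[\tfrac12,\tfrac32],\qquad \psi(s)=\min\{|s-1|,1\}^{2m},\qquad M=\int\psi(s)\,d\bar\sigma .$$
Under $\gamma$, the variable $n(s-1)$ is a sum of $n$ independent centred $\chi^2_1$ variables with weights at most $\|R\|_{\rm op}$. Hence, for every fixed $r$,
$$\int|s-1|^r\,d\gamma\le C_r\,n^{-r/2}.\tag{1}$$

### A.1 Expanding a test in spherical harmonics

The variable $\sqrt n\,a^\top u$ has density $p_n(y)=c_n(1-y^2/n)_+^{(n-3)/2}$. Let $Q_\ell$ be its orthonormal polynomials, with positive leading coefficients. Let $\Phi_\ell(u)$ be the function $a\mapsto Q_\ell(\sqrt n\,a^\top u)$, a spherical harmonic of degree $\ell$ and norm one. For $|g|\le1$,
$$g(a^\top x)=\sum_{\ell\ge0}\beta^g_\ell(s)\,\Phi_\ell(u),\qquad \beta_\ell^g(s)=\int g(\sqrt s\,y)Q_\ell(y)p_n(y)\,dy,\qquad \sum_\ell|\beta_\ell^g(s)|^2\le1.\tag{2}$$
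We write $\beta_{\ell,t}$ for $\beta_\ell^g$ when $g(y)=e^{ity}$. The function $\beta_{0,t}$ is real, and $\beta_{0,0}=1$.

We use three classical identities for the Gegenbauer polynomials $G_\ell$ of $\mathbb S^{n-1}$, normalised by $G_\ell(1)=1$ (Atkinson & Han, 2012, Chapter 2):
$$\langle\Phi_\ell(u),\Phi_{\ell'}(u')\rangle=\delta_{\ell\ell'}G_\ell(\rho),\tag{3}$$
$$(2\ell+n-2)\,\rho\,G_\ell=(\ell+n-2)G_{\ell+1}+\ell G_{\ell-1},\tag{4}$$
$$G_\ell(\rho)=\mathbb E\big(\rho+i\sqrt{1-\rho^2}\,\zeta\big)^\ell .\tag{5}$$
Here $\zeta$ is a coordinate of a uniform point on $\mathbb S^{n-2}$.

For $m\ge1$, let $\Theta(\rho)$ be the $L^{4m}$ norm of $\rho+i\sqrt{1-\rho^2}\,\zeta$. This variable has modulus at most $\min\{1,|\rho|+|\zeta|\}$. Thus (5) gives
$$\Theta\le1,\qquad |G_\ell|\le\Theta^{\min\{\ell,4m\}},\qquad \Theta^{4m}\le C(\rho^{4m}+n^{-2m}).\tag{6}$$
Let $\kappa$ be a finite signed measure and $L\le4m$. Expanding the squares by (3), and using (2), (6) and Cauchy–Schwarz in $\ell$, we obtain
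$$\sum_{\ell\ge L}\Big\|\int\beta^g_\ell(s)\Phi_\ell(u)\,d\kappa\Big\|^2\le\iint\Theta(\rho)^L\,d|\kappa|\,d|\kappa|.\tag{7}$$

**Lemma 1** (smoothness and interpolation). *Fix $\ell$ and $r$.*

*(a) As $n\to\infty$, $\beta^g_\ell(s)$ converges to $\mathbb E[g(\sqrt sN)\mathrm{He}_\ell(N)]/\sqrt{\ell!}$, where $\mathrm{He}_\ell$ is the monic Hermite polynomial. The convergence is uniform on $[0,\infty)$ and holds in $C^r(\mathcal I)$. It is uniform over $|g|\le1$, and the $C^r(\mathcal I)$ norms are uniformly bounded.*

*(b) Fix distinct $t_1,\dots,t_J\ge0$, all positive if $\ell\ge1$. For large $n$, any values of the derivatives of orders $0,\dots,J-1$ at $s=1$ are attained by a unique combination of the $\beta_{\ell,t_k}$. The linear map from these values to the coefficients converges as $n\to\infty$.*

*Proof.* The moments of $p_n$ converge to those of $N$, so the coefficients of $Q_\ell$ converge to those of $\mathrm{He}_\ell/\sqrt{\ell!}$. Put $k_n=Q_\ell p_n$. By the formula for $p_n$, each derivative of $k_n$ of order at most $r$ converges pointwise to its Gaussian counterpart, and is bounded by $Ce^{-y^2/4}$ for large $n$.

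Convergence of $k_n$ in $L^1$ gives uniform convergence on $[0,\infty)$. On $\mathcal I$, write
$$\beta_\ell^g(s)=\int g(y)\,s^{-1/2}k_n(y/\sqrt s)\,dy .$$
Derivatives in $s$ fall on the kernel only, and dominated convergence proves (a).

The limit of $\beta_{\ell,t}$ is $(it\sqrt s)^\ell e^{-t^2s/2}/\sqrt{\ell!}$. The limiting matrix of derivatives is therefore the Vandermonde matrix with nodes $-t_k^2/2$, multiplied by invertible triangular and diagonal matrices. This proves (b). ∎

### A.2 The grid forces a thin shell

Assume $K\ge2$ through §A.4.

**Lemma 2.** $M\le C\big(\sum_k|\mathbb E_a\hat\sigma(\omega_ka)|+n^{-m}\big)$.

*Proof.* By Lemma 1(b), choose a real combination $F_n=c_0+\sum_{k=1}^{2m}c_k\beta_{0,\omega_k}$ with
$$F_n^{(j)}(1)=0\quad(0\le j<2m),\qquad F_n^{(2m)}(1)=1 .$$
Its coefficients converge. So $F_n$ converges, uniformly on $[0,\infty)$ and in $C^{2m}(\mathcal I)$, to a combination $F$ of $1$ and the functions $e^{-\omega_k^2s/2}$.

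The derivative $F'$ is a nonzero sum of $2m$ real exponentials. By Rolle's theorem it has at most $2m-1$ real zeros, counted with multiplicity, and all of them are at $s=1$. Thus $F$ strictly decreases to $F(1)=0$ and then strictly increases.

On a fixed neighbourhood of $1$ we have $\frac12\le F_n^{(2m)}\le2$ for large $n$. Outside it, uniform convergence bounds $F_n$ above and below by positive constants. Hence $c\psi\le F_n\le C\psi$ on $[0,\infty)$, and
$$cM\le\int F_n\,d\sigma+2\int F_n\,d\gamma\le\sum_{k=1}^{2m}|c_k|\,|\mathbb E_a\hat\sigma(\omega_ka)|+Cn^{-m}.$$
The last step uses (1) and the fact that $\sigma$ has total mass zero. ∎

### A.3 Low degrees control all degrees

Put $\varepsilon=\sum_k\|\hat\sigma(\omega_ka)\|+n^{-m}$, so that $M\le C\varepsilon$ by Lemma 2. For a measurable function $f$ on $[0,\infty)$, put $[f]=\sup|f|+\|f\|_{C^{2m}(\mathcal I)}$.

**Lemma 3.**

*(a) For $\ell\le4m$, $\ \big\|\int f(s)\Phi_\ell(u)\,d\sigma\big\|\le C[f]\,\varepsilon$.*

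*(b) $\iint\Theta(\rho)^{4m}\,d\bar\sigma\,d\bar\sigma\le C\varepsilon^2$, and the same holds with $\rho$ in place of $\Theta(\rho)$.*

*(c) $\Delta\le C\varepsilon$.*

*Proof.* (a) By Lemma 1(b), choose coefficients $|c_k|\le C[f]$ so that $\sum_{k=1}^{2m}c_k\beta_{\ell,\omega_k}$ matches the derivatives of $f$ at $1$ through order $2m-1$. Taylor's theorem on $\mathcal I$ and boundedness elsewhere give
$$\Big|f-\sum_kc_k\beta_{\ell,\omega_k}\Big|\le C[f]\,\psi .$$
The integral $\int\beta_{\ell,\omega_k}\Phi_\ell\,d\sigma$ is the degree-$\ell$ component of $a\mapsto\hat\sigma(\omega_ka)$, so its norm is at most $\varepsilon$. The remainder contributes at most $C[f]M$.

(b) Define the seminorm $\|\kappa\|_*=|\int u^{\otimes4m}\,d\kappa|$, whose square is $\iint\rho^{4m}\,d\kappa\,d\kappa$. Iterating (4) expresses $\rho^{4m}$ as a convex combination $\sum_{\ell\le4m}b_\ell G_\ell(\rho)$. By (3) and part (a) with $f=1$,
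$$\|\sigma\|_*^2=\sum_{\ell\le4m}b_\ell\Big\|\int\Phi_\ell\,d\sigma\Big\|^2\le C\varepsilon^2 .$$

Under $\gamma\otimes\gamma$ we have $\rho=x^\top u'/\sqrt{ns}$. Given $u'$, the numerator is centred Gaussian with variance at most $\|R\|_{\rm op}$. Also $\gamma(s<\frac12)\le Cn^{-2m}$ by (1). Thus $\|\gamma\|_*^2\le Cn^{-2m}$, and
$$\|\bar\sigma\|_*\le\|\sigma\|_*+2\|\gamma\|_*\le C\varepsilon .$$
The bound for $\Theta$ follows from (6).

(c) Expand $g$ by (2). For each $\ell<4m$, apply (a) with $f=\beta_\ell^g$; Lemma 1(a) gives $[f]\le C$. For the remaining degrees, apply (7) with $L=4m$, and then (b). ∎

### A.4 Proof of Theorem 1(i) and Corollary 1

It remains to account for the standardisation by $\tau(a)$. Put
$$E_t(a)=\hat\sigma(ta/\tau)-\hat\sigma(ta),\qquad \alpha_t=\exp(|t|n^{-1/8})-1 .$$

**Lemma 4.** *There is a sequence $\lambda_n\to0$, depending only on the bound for $\|R\|_{\rm op}$, such that for all real $t$,*
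$$\|E_t\|\le\alpha_t\Delta+2M+Cn^{-m},\qquad |\mathbb E_aE_t|\le\alpha_t\Delta+(\alpha_t+\lambda_n)M+Cn^{-m}.$$

*Proof.* Write $a=\Gamma/|\Gamma|$ with $\Gamma$ standard Gaussian. We first show that
$$\sup_x\big|\mathbb E_a\big(e^{ia^\top x/\tau}-e^{ia^\top x}\big)\big|\le\lambda_n\to0.\tag{8}$$
Decompose $\Gamma=Nu+\Gamma'$ with $\Gamma'\perp u$. Then $\sqrt n\,a^\top u/\tau=N/H(N)$, where
$$H(y)=|\Sigma^{1/2}(yu+\Gamma')|/\sqrt n .$$
The function $H$ is $Cn^{-1/2}$-Lipschitz, and $H(0)\to1$ in probability by (1). So $y\mapsto y/H(y)$ tends to the identity in $C^1$ on compact sets, in probability and uniformly in $u$ and $\Sigma$. Conditioning on $\Gamma'$ and changing variables shows that $N/H(N)$ tends to $N$ in total variation. The same is true of $\sqrt n\,a^\top u$, which proves (8).

Now let $\delta=1/\tau-1$ and $\mathcal E=\{a:|\delta|\le n^{-1/4}\}$. Since $\tau^2=\Gamma^\top\Sigma\Gamma/|\Gamma|^2$, the bound (1) applied to numerator and denominator gives $\Pr(\mathcal E^c)\le Cn^{-2m}$. With $y=a^\top x$ and $B=n^{1/8}$, write
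$$e^{ity/\tau}-e^{ity}=\mathbf 1_{\mathcal E}\sum_{j\ge1}\frac{(it\delta B)^j}{j!}\,g_j(y)+r(a,x),\qquad g_j(y)=(y/B)^je^{ity}\mathbf 1_{|y|\le B}.$$
As $|g_j|\le1$, the first term is pointwise at most $\alpha_t$, and its integral against $\sigma$ has norm at most $\alpha_t\Delta$.

The remainder satisfies $|r|\le2$, and it vanishes when $a\in\mathcal E$ and $|y|\le B$. If $s\le2$, every moment of $y$ is bounded independently of $n$, so $\|r(\cdot,x)\|\le Cn^{-m}$. If $s>2$, then $\psi(s)=1$ and $\|r(\cdot,x)\|\le2$, while $|\mathbb E_ar|\le\alpha_t+\lambda_n$ by (8). Integrating against $\bar\sigma$ proves both bounds. ∎

*Proof of Theorem 1(i).* Let $\eta=\sqrt{\mathcal L}+n^{-m}$. By definition, $\|\hat\sigma(\omega_ka/\tau)\|\le C\sqrt{\mathcal L}$ for each $k$. Lemma 2 and the second bound of Lemma 4 give
$$M\le C\eta+o(1)(\Delta+M).$$
Lemma 3(c) and the first bound give
$$\Delta\le C\eta+CM+o(1)\Delta .$$
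The $o(1)$ factors do not depend on $P$. Substituting the first inequality into the second and absorbing these factors yields
$$\Delta+M\le C\eta .\tag{9}$$

For the converse, $\|\hat\sigma(\omega_ka)\|\le\Delta$. Lemma 2 then gives $M\le C(\Delta+n^{-m})$, and Lemma 4 gives $\sqrt{\mathcal L}\le C(\Delta+n^{-m})$. ∎

*Proof of Corollary 1.* For $|t|\le n^{1/8}$, Lemma 4 and (9) give $\|\hat\sigma(ta/\tau)\|\le C\eta$. The Gaussian window has mass $O(n^{-2m})$ outside this range. This proves the first bound.

For the second, let $\sigma_a$ be the image of $\sigma$ under $x\mapsto a^\top x$. Given a finite partition $(A_i)$ of $\mathbb R$, test against $\sum_i\pm\mathbf 1_{A_i}$ and average over independent signs. This gives
$$\sum_i\|\sigma_a(A_i)\|^2\le\Delta^2 .$$

Use the nested partitions into $2^j$ intervals of equal $\mathcal N(0,4)$ mass, for $1\le j\le J$. A half-line ending at a division point is a union of at most one interval from each level. For $a\in\mathcal E$ we have $\frac12\le\tau\le2$, so each finest interval has $\mathcal N(0,\tau^2)$ mass at most $4\cdot2^{-J}$. Monotonicity of distribution functions now gives
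$$\|d_{\rm Kol}(a^\top Z/\tau,N)\|\le J\Delta+4\cdot2^{-J}+Cn^{-m}.$$
Take $J=\lceil\log_2(2+1/\eta)\rceil$. ∎

### A.5 Proof of Theorem 1(ii)

Here and in §A.6 we replace $Z$ by $\Sigma^{-1/2}Z$, so that $\gamma=\mathcal N(0,I_n)$. The standardised sketches become the projections on unit vectors. By continuity, $\mathcal L(P)=0$ is equivalent to
$$\hat\sigma(\xi)=0\quad\text{whenever }|\xi|\in\{\omega_1,\dots,\omega_K\}.\tag{10}$$
Condition (10) implies $\mathcal L_\nu(P)=0$ for every $\nu$.

**Lemma 5** (hiding mass from the grid). *Let $K\ge1$. There is $c>0$ with the following property for all large $n$. For every rotation-invariant probability law $\pi$, some rotation-invariant probability law $P\ge\frac12\gamma+cn^{-m}\pi$ satisfies (10).*

*Proof.* By Lemma 1, the span of $1,\beta_{0,\omega_1},\dots,\beta_{0,\omega_K}$ has a real basis $F_0,\dots,F_K$, bounded uniformly in $n$, such that
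$$F_j(s)=(s-1)^j+O(|s-1|^{K+1})\quad\text{on }\mathcal I,$$
also uniformly in $n$.

Put $y=\sqrt{n/2}\,(s-1)$. Under $\gamma$ it converges in law to $N$, and $(n/2)^{j/2}F_j\to y^j$ uniformly on $|y|\le1$. The matrix
$$\Big(\int_{|y|\le1}y^i\,(n/2)^{j/2}F_j\,d\gamma\Big)_{0\le i,j\le K}$$
therefore converges to a positive definite Gram matrix. Consequently, for any reals $b_0,\dots,b_K$ there is a polynomial $U$ with
$$\int_{|y|\le1}U(y)F_j\,d\gamma=b_j\quad(0\le j\le K),\qquad \sup_{|y|\le1}|U|\le C\max_jn^{j/2}|b_j|.\tag{11}$$

If $K=2m$, put $\pi'=\pi$. If $K=2m+1$, then for a small fixed $s_0$ the values $F_K(1\pm s_0)$ have opposite signs and are bounded away from zero. In that case, add to $\pi$ a bounded nonnegative multiple of the uniform law on one of the spheres $s=1\pm s_0$, chosen so that the resulting measure $\pi'$ has $\int F_K\,d\pi'=0$.

Apply (11) with $b_j=cn^{-m}\int F_j\,d\pi'$. Only indices $j\le2m$ contribute, so $|U|\le\frac12$ on $[-1,1]$ for small $c$. Define
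$$P=\big(1-U(y)\mathbf 1_{|y|\le1}\big)\gamma+cn^{-m}\pi' .$$
This measure has the required lower bound and integrates each $F_j$ as $\gamma$ does. It therefore has mass one and, being rotation-invariant, satisfies (10). ∎

Take $\pi=\delta_0$, undo the whitening, and test against $g=\mathbf 1_{\{0\}}$. This proves Theorem 1(ii). ∎

### A.6 Proof of Theorem 2

**The characteristic function.** Assume (10), and rotate so that the direction in question is the first coordinate. Write $x=(x_1,x_\perp)$ and $s_\perp=|x_\perp|^2/(n-1)$. The law of $x_\perp$ satisfies (10) in dimension $n-1$, so Lemma 2 gives $\int\psi(s_\perp)\,d\bar\sigma\le Cn^{-m}$.

Fix $|t|\le\omega_1$ and put $r_k=\sqrt{\omega_k^2-t^2}$. Averaging $\hat\sigma(t,r_kv)=0$ over $v\in\mathbb S^{n-2}$ gives
$$\int e^{itx_1}\beta_{0,r_k}(s_\perp)\,d\sigma=0,$$
with $\beta$ taken in dimension $n-1$. As in Lemma 3(a), choose bounded coefficients with
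$$\Big|1-\sum_{k=1}^{2m}c_k\beta_{0,r_k}\Big|\le C\psi .$$
The constants are uniform in $t$: the convergence in Lemma 1(a) is uniform in $g$, and the Vandermonde nodes are bounded, with differences independent of $t$. It follows that
$$\Big|\int e^{itx_1}\,d\sigma\Big|\le\epsilon:=Cn^{-m}\qquad(|t|\le\omega_1).\tag{12}$$

**The Kolmogorov distance.** We use the smoothing and truncation inequalities (Feller, 1971, Chapters XV–XVI). For a real variable $V$ with characteristic function $\varphi$, and $T,A>0$, they state
$$d_{\rm Kol}(V,N)\le C\int_{-T}^T\frac{|\varphi(t)-e^{-t^2/2}|}{|t|}\,dt+\frac CT,\qquad \Pr(|V|>A)\le\frac A2\int_{-2/A}^{2/A}(1-\operatorname{Re}\varphi)\,dt .$$

Let $Y$ be the first coordinate under $P$. Let $J$ be the largest even integer with $(J^2/\omega_1)^J\epsilon\le1$, so that $J\asymp\log n/\log\log n$. Put
$$\lambda=\omega_1/J,\qquad V=\sin(\lambda Y)/\lambda,\qquad V'=\sin(\lambda N)/\lambda .$$
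For $j\le J$, the function $(\sin(\lambda y)/\lambda)^j$ is a trigonometric polynomial with frequencies in $[-\omega_1,\omega_1]$. Its coefficients have absolute sum $\lambda^{-j}$. By (12),
$$|\mathbb EV^j-\mathbb EV'^j|\le J^{-J}\qquad(j\le J).$$
Moreover $\mathbb EV'^J\le\mathbb EN^J\le J^{J/2}$.

For $|t|\le T=\sqrt J/(2e)$, Taylor's theorem shows that the characteristic functions of $V$ and $V'$ differ by at most
$$|t|e^{|t|}J^{-J}+3\big(e|t|/\sqrt J\big)^J\le C|t|\,2^{-J}.$$
Also $\mathbb E|V'-N|\le CJ^{-2}$. The smoothing inequality gives $d_{\rm Kol}(V,N)\le CJ^{-1/2}$.

By truncation and (12), $\Pr(|Y|>J^{1/4})\le CJ^{-1/2}$. On the complementary event, $|Y-V|\le\lambda^2|Y|^3\le CJ^{-5/4}$. Hence $d_{\rm Kol}(Y,N)\le CJ^{-1/2}$, which proves (i).

**The lower bound.** Now let $T^2=4(m+1)\log n$ and $\gamma_j=\mathcal N(0,jI_n)$. The signed measure
$$\kappa_j=e^{T^2/(2j)}\sin(Tx_1/j)\,\gamma_j$$
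has Fourier transform $i\,e^{-j|\xi|^2/2}\sinh(T\xi_1)$. Solve the Vandermonde system
$$\sum_{j=2}^{K+1}c_je^{-j\omega_k^2/2}=e^{-\omega_k^2/2}\qquad(1\le k\le K),$$
and put $\kappa=\frac12e^{-T^2/2}\big(\kappa_1-\sum_jc_j\kappa_j\big)$. Its Fourier transform vanishes at the origin and on all $K$ spheres. With $\pi=\frac1K\sum_{j=2}^{K+1}\gamma_j$,
$$\big|\kappa-\tfrac12\sin(Tx_1)\gamma\big|\le Ce^{-T^2/4}\pi=Cn^{-m-1}\pi .$$

Let $P_0$ be the law given by Lemma 5 for this $\pi$. For large $n$, $P=P_0+\kappa$ is a probability law satisfying (10). Since $P_0$ is symmetric,
$$P(0<x_1<1/T)-P(-1/T<x_1<0)\ge c/T-Cn^{-m-1}.$$
The same difference is zero under $\gamma$. This proves (ii). ∎

### A.7 Proof of Theorem 3(i)

View $Z$ as an $(h+1)\times d$ matrix. Replace $Z$ by $R^{-1/2}Z$ and each $q$ by $R^{1/2}q/|R^{1/2}q|$. This preserves $Y_q$, the criterion and $D$. We may thus assume $R=I$ and $Y_q=Z^\top q$.

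Let $s_q,u_q,\rho_q,\varepsilon_q$ be the quantities of §§A.1–A.3 for $Y_q$, in dimension $d$. Put
$$\eta=\sqrt{\mathcal L_\mu}+d^{-m},\qquad L=\min\{D,4m\}.$$
Then $\eta\le C$ and $\int\varepsilon_q^2\,d\mu\le C\eta^2$. We must show that $\Delta_q^2\le C\eta^{L/(2m)}$.

If $H$ is a form of degree less than $L$ with values in a Hilbert space, then
$$\sup_{q\in\mathbb S^h}\|H(q)\|\le C\int\|H\|\,d\mu .\tag{13}$$
Indeed, by the definition of $D$, the real forms of that degree have an $L^2(\mu)$-orthonormal basis $(f_i)$, and $H(q)=\sum_if_i(q)\int f_iH\,d\mu$.

**One shell for all profiles.** Let
$$S=ZZ^\top/d,\qquad b=\min\{1,\|S-I\|_{\rm op}\},\qquad \mathcal B=\{b\le\tfrac12\}.$$
Since $s_q-1=q^\top(S-I)q$, inequality (13) gives $\int|s_q-1|\,d\mu\ge c\|S-I\|_{\rm op}$. For $S\ne I$ we also have
$$\min\{1,|s_q-1|\}\ge b\,|s_q-1|/\|S-I\|_{\rm op}.$$
Jensen's inequality therefore gives $b^{2m}\le C\int\psi(s_q)\,d\mu$. By Lemma 2,
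$$\int b^{2m}\,d\bar\sigma\le C\eta,\qquad \bar\sigma(\mathcal B^c)\le C\eta .$$

On $\mathcal B$, every $s_q$ lies in $\mathcal I$. On $\mathcal B^2$, therefore, $|\rho_q|$ is within a factor two of $|q^\top ZZ'^\top q|/d$. Applying (13) to this quadratic form gives $\sup_q\rho_q^{4m}\le C\int\rho_q^{4m}\,d\mu$ on $\mathcal B^2$. By Lemma 3(b) and (6), for every $q$,
$$\iint_{\mathcal B^2}\Theta(\rho_q)^{4m}\,d\bar\sigma\,d\bar\sigma\le C\eta^2 .$$
Write $b'$ for the value of $b$ at $Z'$. Hölder's inequality now yields
$$\iint_{\mathcal B^2}\big((bb')^{L/2}+\Theta(\rho_q)^L\big)\,d\bar\sigma\,d\bar\sigma\le C\eta^{L/(2m)}.\tag{14}$$

**Moments at unsampled profiles.** For $2j+\ell<L$, define
$$A_{j\ell}(q)=\int_{\mathcal B}(s_q-1)^js_q^{\ell/2}\,\Phi_\ell(u_q)\,d\sigma .$$
Because $Q_\ell$ has the parity of $\ell$, the function $s^{\ell/2}\Phi_\ell(u)$ is a form of degree $\ell$ in $x$. Hence $A_{j\ell}$ is the restriction to $\mathbb S^h$ of a form of degree $2j+\ell$.

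Lemma 3(a) with $f=(s-1)^js^{\ell/2}\mathbf 1_{\mathcal I}$ gives $\|A_{j\ell}(q)\|\le C\varepsilon_q+C\bar\sigma(\mathcal B^c)$. By (13),
$$\sup_q\|A_{j\ell}(q)\|\le C\eta .\tag{15}$$

**Bounded tests.** Fix $q$ and $|g|\le1$. The part of $\int g(v^\top Y_q)\,d\sigma$ over $\mathcal B^c$ has norm at most $C\eta$. Expand the part over $\mathcal B$ by (2). By (7) and (14), the degrees $\ell\ge L$ have total squared norm at most $C\eta^{L/(2m)}$.

For $\ell<L$, apply Taylor's theorem to $s^{-\ell/2}\beta_\ell^g(s)$ on $\mathcal I$. Lemma 1(a) gives
$$\beta^g_\ell(s)=\sum_{j:\,2j+\ell<L}c_j(s-1)^js^{\ell/2}+r(s),\qquad |c_j|\le C,\quad |r(s)|\le C|s-1|^{(L-\ell)/2}.$$
The sum contributes norm at most $C\eta$, by (15). By (3) and (6), the remainder contributes squared norm at most
$$C\iint_{\mathcal B^2}(bb')^{(L-\ell)/2}\,\Theta(\rho_q)^\ell\,d\bar\sigma\,d\bar\sigma .$$
Since $x^{L-\ell}y^\ell\le x^L+y^L$ for $x,y\ge0$, this is at most $C\eta^{L/(2m)}$ by (14). Finally, $\eta^2\le C\eta^{L/(2m)}$. Summing the contributions completes the proof. ∎

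### A.8 Proof of Theorem 3(ii)

Whiten as in §A.7. This changes $|f(q)|$ by factors bounded above and below. Since $f$ has degree $2j$, we can write $f(q)=F(qq^\top)$ with $F$ a real form of degree $j$ in the matrix entries. Identify $\gamma$ with its density, and put
$$W=\sqrt d\,(S-I),\qquad \mathcal D_{pr}=\sum_{i=1}^d\frac{\partial^2}{\partial Z_{pi}\,\partial Z_{ri}}\quad(0\le p,r\le h).$$

For a smooth, compactly supported function $\chi$ of a matrix, write $\chi_{pr}=(\partial/\partial W_{pr}+\partial/\partial W_{rp})\chi$. The chain rule gives
$$\mathcal D_{pr}\big(\chi(W)\gamma\big)=\sqrt d\,\Big[W_{pr}\chi+\chi_{pr}-\sum_k(\chi_{pk}S_{kr}+\chi_{rk}S_{kp})+d^{-1/2}\sum_{k,l}(\chi_{pk})_{rl}S_{kl}\Big]\gamma .$$
As $S=I+W/\sqrt d$, the bracket is again a smooth function of $W$ supported in $\operatorname{supp}\chi$. Each of its derivatives is bounded uniformly in $d$. Iterating $j$ times,
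$$\big|F(\mathcal D)\big(\chi(W)\gamma\big)\big|\le Cd^{j/2}\gamma .$$

Since $\mathbb E_\gamma\|W\|_F^2=(h+1)(h+2)$, we can fix $0\le\chi\le1$, independently of $d$, with $\mathbb E_\gamma\chi(W)\ge0.9$. For a small $c>0$,
$$P=\gamma+c\,d^{-j/2}F(\mathcal D)\big(\chi(W)\gamma\big)$$
is nonnegative. The perturbation is a sum of derivatives of order $2j\ge4$ of a compactly supported function. It therefore leaves the mass, mean and covariance unchanged.

At the frequency $q\xi^\top$, with $\xi\in\mathbb R^d$,
$$\hat\sigma(q\xi^\top)=c\,d^{-j/2}(-1)^jf(q)\,|\xi|^{2j}\;\mathbb E_\gamma\big[\chi(W)e^{i\xi^\top Y_q}\big].$$
If $q\in\operatorname{supp}\mu$, this vanishes for all $\xi$, so $Y_q\sim\mathcal N(0,I_d)$. For any $q$ and $|\xi|=1$, the last expectation has modulus at least $e^{-1/2}-0.1>\frac12$. Testing against $g(y)=e^{iy}$ gives $\Delta_q\ge\frac c2|f(q)|\,d^{-j/2}$. ∎
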